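\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Spectral Lower Bounds on the Mixing Time of Uniformly Ergodic Markov Chains without Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We find the smallest mixing time $\tau_\epsilon$ that a uniformly ergodic Markov chain on a general state space can have, given its $L_2$ spectral radius $\rho$. The bound $\tau_\epsilon\geq \ln(2\epsilon)/\ln\rho$, known for reversible chains and for finite chains, holds for all chains if and only if $\epsilon\geq 1/4$. For smaller $\epsilon$ the optimal bound is $\ln\epsilon/(2\ln\rho)$. We also prove a finite-time version, which is informative for finite chains as well. The largest possible $L_2$ norm of the centered kernel after $k$ mixing times is of order $\epsilon^{k/2}$ for $\epsilon<1/4$, of order $(2\epsilon)^k$ for $\epsilon>1/4$, and of order $k^{1-\log_3 2}\,2^{-k}$ at the customary threshold $\epsilon=1/4$.

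\vspace{0.8cm}
\noindent\textbf{Keywords:} non-reversible Markov chains, mixing time, spectral radius, maximal correlation, general state space.
\end{abstract}

\vspace{1cm}

Let $T$ be a Markov kernel on a measurable space $\X$, and let $\pi$ be a stationary distribution. We write $\|\mu\|_{TV}=\sup_A|\mu(A)|$ for the total variation norm of a signed measure, and put
$$
\Delta_n\equiv\sup_{x\in\X}\|T^n(x,\cdot)-\pi\|_{TV},
\qquad
\tau_\epsilon\equiv\min\{n\geq1:\Delta_n\leq\epsilon\},
$$
where $\epsilon\in(0,\frac12)$ throughout. The chain is assumed to be uniformly ergodic, meaning that $\Delta_n\to0$, so the mixing time $\tau_\epsilon$ is finite.

Let $\Pi(x,\cdot)\equiv\pi$. Kernels act on measures, and a measure $\mu\ll\pi$ is identified with its density. The symbol $\|\cdot\|_p$ denotes both the norm of $L_p(\pi)$ and the associated operator norm. The $L_2(\pi)$ spectral radius of the chain is the spectral radius of $T-\Pi$,
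$$
\rho\equiv\lim_{n\to\infty}\|T^n-\Pi\|_2^{1/n}.
$$
We also use $\Delta_n^*\equiv\frac12\|T^n-\Pi\|_\infty$. This is the analogue of $\Delta_n$ for the time-reversed chain, with an essential supremum over initial states. It always satisfies $\Delta_n^*\leq1$, and duality gives $\Delta_n^*\leq\Delta_n$ when $T$ is reversible.

Extending a finite-state result of \cite{aldous}, \cite{woodard} proved that reversible chains satisfy
\begin{equation}\label{Eqn:Rev}
\tau_\epsilon\geq\frac{\ln(2\epsilon)}{\ln\rho}.
\end{equation}
When $\X$ is finite, an eigenvector argument gives (\ref{Eqn:Rev}) without reversibility \citep{mt}. For non-reversible chains on general spaces it is classical that $\rho<1$ \citep{rosenblatt}. The best quantitative statement that we know of is
\begin{equation}\label{Eqn:Dob}
\|T^n-\Pi\|_2^2\leq2\Delta_n,
\end{equation}
which holds because the Dobrushin coefficient bounds the contraction of $\chi^2$-divergence \citep{cohen,dlm}. It yields only half of the right side of (\ref{Eqn:Rev}). Other lower bounds for non-reversible chains replace $1-\rho$ by the pseudo spectral gap \citep{paulin} or by the singular-value gap \citep{chatterjee,xu}. Theorem~\ref{Thm:Radius} gives the optimal bound in terms of $\rho$ itself.

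\begin{theorem}\label{Thm:Radius}
Let $T$ be uniformly ergodic, with $\rho>0$.
\begin{enumerate}
\item[(a)] If $T-\Pi$ has an eigenvalue of modulus $\rho$ on $L_2(\pi)$, then $\Delta_n\geq\rho^n/2$ for all $n\geq1$.
\item[(b)] If it does not, then $\Delta_n\Delta_n^*\geq\rho^{2n}$ for all $n\geq1$.
\end{enumerate}
In both cases
\begin{equation}\label{Eqn:Main}
\tau_\epsilon\geq
\begin{cases}
\dfrac{\ln(2\epsilon)}{\ln\rho} & \text{if } \frac14\leq\epsilon<\frac12,\\[3mm]
\dfrac{\ln\epsilon}{2\ln\rho} & \text{if } 0<\epsilon\leq\frac14.
\end{cases}
\end{equation}
For every $\rho\in(0,1)$ and $\epsilon\in(0,\frac12)$ there is a chain with spectral radius $\rho$ for which $\tau_\epsilon$ equals the right side of (\ref{Eqn:Main}) rounded up to an integer.
\end{theorem}

\noindent For reversible $T$, case (b) gives $\Delta_n\geq\rho^n$. Thus Theorem~\ref{Thm:Radius} contains (\ref{Eqn:Rev}), and improves it to $\tau_\epsilon\geq\ln\epsilon/\ln\rho$ for reversible chains with no eigenvalue of modulus $\rho$. Since $-\ln\rho\leq(1-\rho)/\rho$, every uniformly ergodic chain also obeys the spectral gap bound
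$$
\tau_\epsilon\geq\frac{\rho}{1-\rho}\,\ln\frac{1}{\max\{2\epsilon,\sqrt\epsilon\}}.
$$

Without reversibility, $\|T^n-\Pi\|_2$ can be far larger than $\rho^n$, even when $\X$ is finite. To use this extra information, define for integers $k\geq1$
$$
\Phi_k(\epsilon)\equiv\sup_T\|T^{k\tau_\epsilon}-\Pi\|_2,
$$
with the supremum over all uniformly ergodic chains on all state spaces. This is the largest possible correlation between functions of two states of a stationary chain that are $k$ mixing times apart. As $\|T^N-\Pi\|_2$ is nonincreasing in $N$,
$$
\|T^N-\Pi\|_2>\Phi_k(\epsilon)\quad\text{implies}\quad\tau_\epsilon>N/k.
$$
Inequality (\ref{Eqn:Dob}) gives $\Phi_k(\epsilon)\leq(2\epsilon)^{k/2}$. Theorem~\ref{Thm:Norm} improves this for every $k\geq2$ and determines the order of $\Phi_k(\epsilon)$ for each $\epsilon$.

\begin{theorem}\label{Thm:Norm}
For all $k\geq1$ and $\epsilon\in(0,\frac12)$,
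\begin{equation}\label{Eqn:General}
\max\{2\epsilon,\sqrt\epsilon\}^k\;\leq\;\Phi_k(\epsilon)\;\leq\;
\epsilon^{k/2}\Big(1+\sum_{j=0}^{k-1}(4\epsilon)^j\Big)^{1/2}.
\end{equation}
Moreover, with $\gamma\equiv1-\log_32=0.369\ldots$,
\begin{equation}\label{Eqn:Critical}
\tfrac19\,k^\gamma\,2^{-k}\;\leq\;\Phi_k(\tfrac14)\;\leq\;15\,k^\gamma\,2^{-k}.
\end{equation}
Both lower bounds remain true when the supremum is restricted to finite chains.
\end{theorem}

\noindent For $\epsilon\neq\frac14$ the two sides of (\ref{Eqn:General}) differ by a factor that is bounded in $k$. At $\epsilon=\frac14$ they are $2^{-k}$ and $\sqrt{k+1}\,2^{-k}$, and (\ref{Eqn:Critical}) shows that neither has the correct order. Taking $k$th roots in the upper bound and letting $k\to\infty$ recovers (\ref{Eqn:Main}).

Both proofs split $T^n-\Pi$ into its positive and negative parts. Writing a kernel as a compact operator plus one of small norm is a standard way to bound its essential spectral radius \citep{wu,hennion}, and we use that idea for Theorem~\ref{Thm:Radius}(b). Part (a) is the usual eigenvector argument. The upper bound in (\ref{Eqn:General}) comes from a two-norm inequality of the type introduced by \cite{df}. Most of the work lies in (\ref{Eqn:Critical}), which requires control of the cancellation between the two parts.

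\begin{proof}[Proof of Theorem~\ref{Thm:Radius}]
Fix $n\geq 1$, and write $Dg$ for the image of a density $g$ under $T^n-\Pi$. The signed measure
$$
\nu(dx,dy)\equiv\pi(dx)\,[T^n(x,dy)-\pi(dy)]
$$
on $\X\times\X$ has both marginals zero. Hence the parts $\nu^+$ and $\nu^-$ of its Jordan decomposition have the same marginals. We claim that
\begin{equation}\label{Eqn:Marg}
\nu^\pm(A\times\X)\leq\Delta_n\,\pi(A),\qquad
\nu^\pm(\X\times B)\leq\Delta_n^*\,\pi(B).
\end{equation}
Let $H$ be the positive set of a Hahn decomposition for $\nu$, with sections $H_x$. Then $\nu^+(A\times\X)=\int_A[T^n(x,H_x)-\pi(H_x)]\,\pi(dx)$, which gives the first inequality. For the second, take finite measurable partitions $\{A_i\}$ of $\X$ and $\{B_j\}$ of $B$. With suitable signs in $f_j=\sum_i\pm\one_{A_i}$,
$$
\sum_{i,j}|\nu(A_i\times B_j)|=\sum_j\int_{B_j}Df_j\,d\pi\leq2\Delta_n^*\,\pi(B).
$$
Finite unions of rectangles form an algebra that generates the product $\sigma$-field. So the supremum of the left side over partitions is $|\nu|(\X\times B)=2\nu^\pm(\X\times B)$, and (\ref{Eqn:Marg}) follows.

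For $g\in L_1(\pi)$, let $Qg$ be the density of the measure $B\mapsto\int g(x)\one_B(y)\,d\nu^+$, and define $Rg$ in the same way from $\nu^-$. Then $Q$ and $R$ are positive operators, $D=Q-R$, and
\begin{equation}\label{Eqn:QR}
\|Q\|_1\leq\Delta_n,\quad \|R\|_1\leq\Delta_n,\quad
Q\one=R\one\leq\Delta_n^*,\quad
\|Q\|_2^2\leq\Delta_n\Delta_n^*.
\end{equation}
The last bound follows from (\ref{Eqn:Marg}) by applying the Cauchy--Schwarz inequality to $\int g(x)h(y)\,d\nu^+$. Also $\nu^-\leq\pi\otimes\pi$, so $R$ is an integral operator whose kernel takes values in $[0,1]$. It is therefore Hilbert--Schmidt on $L_2(\pi)$, and
\begin{equation}\label{Eqn:Smooth}
0\leq Rg\leq\pi(g)\qquad\text{for } g\geq0,
\end{equation}
where $\pi(g)\equiv\int g\,d\pi$. Here and below, relations between densities hold $\pi$-almost everywhere.

In case (a), an eigenvector $g\in L_2(\pi)\subset L_1(\pi)$ satisfies $\rho^n\|g\|_1=\|Dg\|_1\leq2\Delta_n\|g\|_1$, as required.

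For (b), suppose that $\Delta_n\Delta_n^*<\rho^{2n}$. Since $D=(T-\Pi)^n$, its spectrum contains a point $z$ with $|z|=\rho^n>\|Q\|_2$. The operator $z-D=(z-Q)+R$ is a compact perturbation of an invertible operator and is not invertible. By the Fredholm alternative it is not injective. But $D-z$ is the product of the operators $T-\Pi-\lambda$ over the $n$th roots $\lambda$ of $z$. So one of these roots is an eigenvalue of $T-\Pi$, of modulus $\rho$. This proves (b).

In both cases $\rho^n\leq\max\{2\Delta_n,\sqrt{\Delta_n}\}$. Taking $n=\tau_\epsilon$ gives $\rho<1$ and (\ref{Eqn:Main}).

Two examples show optimality. On two states with $\pi$ uniform, the kernel $T=\rho I+(1-\rho)\Pi$ has
\begin{equation}\label{Eqn:TwoState}
\Delta_n=\rho^n/2,\qquad\|T^n-\Pi\|_2=\rho^n,
\end{equation}
which settles $\epsilon\geq\frac14$. For $\epsilon\leq\frac14$ we use the infinite version of the winning streak chain \citep{lp}. For $a\in(0,1)$, it is given on $\{0,1,2,\ldots\}$ by
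$$
T(x,x+1)=a,\qquad T(x,0)=1-a,\qquad\pi(x)=(1-a)a^x.
$$
The measure $T^n(x,\cdot)$ agrees with $\pi$ on $\{0,\ldots,n-1\}$ and has its remaining mass $a^n$ at $x+n$. Its distance from $\pi$ is thus $a^n-\pi(x+n)$. If $\mu$ has total mass zero, then $\mu T(0)=0$ and $\mu T(x+1)=a\mu(x)$, so $\|\mu T\|_2^2=a\|\mu\|_2^2$. Therefore
\begin{equation}\label{Eqn:Streak}
\Delta_n=a^n,\qquad\|T^n-\Pi\|_2=a^{n/2},
\end{equation}
and we take $a=\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Norm}]
For the upper bounds, let $D$, $Q$ and $R$ be as above with $n=\tau_\epsilon$, so that $D^k=T^{k\tau_\epsilon}-\Pi$. Since $D$ is a real operator, it suffices to consider real densities. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\pi)$.

We first prove that every real $g\in L_2(\pi)$ satisfies
\begin{equation}\label{Eqn:TwoNorm}
\|Dg\|_2^2\leq\epsilon\,\big(\|g\|_2^2+\|g\|_1^2\big).
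\end{equation}
Let $A\subset B$. By stationarity, $h\equiv D\one_B+\pi(B)$ takes values in $[0,1]$. As $\pi(D\one_A)=0$,
$$
\langle D\one_A,D\one_B\rangle=\langle D\one_A,h\rangle\leq\pi(Q\one_A)\leq\epsilon\,\pi(A)=\epsilon\,\langle\one_A,\one_B\rangle.
$$
A nonnegative simple function is a nonnegative combination of indicators of nested sets. Thus $\|Df\|_2^2\leq\epsilon\|f\|_2^2$ for such functions $f$, and by approximation for all nonnegative $f\in L_2(\pi)$. For $g=g^+-g^-$, the bounds (\ref{Eqn:QR}) and (\ref{Eqn:Smooth}) give
$$
-\langle Dg^+,Dg^-\rangle\leq\langle Qg^+,Rg^-\rangle+\langle Rg^+,Qg^-\rangle
\leq2\epsilon\,\pi(g^+)\pi(g^-)\leq\frac\epsilon2\|g\|_1^2.
$$
Expanding $\|Dg^+-Dg^-\|_2^2$ proves (\ref{Eqn:TwoNorm}).

If $\|g\|_2\leq1$, then $\|D^jg\|_1\leq(2\epsilon)^j$, and (\ref{Eqn:TwoNorm}) yields
$$
\epsilon^{-j-1}\|D^{j+1}g\|_2^2\leq\epsilon^{-j}\|D^jg\|_2^2+(4\epsilon)^j.
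$$
Summing over $0\leq j<k$ gives the upper bound in (\ref{Eqn:General}). The lower bound follows from (\ref{Eqn:TwoState}) with $\rho=2\epsilon$ and (\ref{Eqn:Streak}) with $a=\epsilon$, since both chains have $\tau_\epsilon=1$. To make the second chain finite, merge the states $x\geq k+2$. The result is a Markov chain with $\Delta_1\leq\epsilon$, in which the first $k$ steps from the signed measure $\delta_0-\delta_1$ are unchanged.

\medskip
We turn to the upper bound in (\ref{Eqn:Critical}), so let $\epsilon=\frac14$. Put $U\equiv2Q$ and $V\equiv2R$. By (\ref{Eqn:QR}) and (\ref{Eqn:Smooth}), for $h\geq0$,
\begin{equation}\label{Eqn:UV}
\begin{gathered}
\pi(Uh)\leq\tfrac12\pi(h),\qquad \pi(Vh)\leq\tfrac12\pi(h),\qquad Vh\leq2\pi(h),\\
U\one=V\one\leq2,\qquad\|U\|_2\leq1.
\end{gathered}
\end{equation}
One consequence is that functions $h_1,\ldots,h_k$ with values in $[0,b]$ satisfy
\begin{equation}\label{Eqn:Orth}
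\Big\|\sum_{j=1}^kU^{k-j}h_j\Big\|_2^2\leq3b\sum_{j=1}^k\pi(h_j).
\end{equation}
Indeed, for $i\leq j$ we have
$$
\langle U^{k-i}h_i,U^{k-j}h_j\rangle\leq\|U^{k-i}h_i\|_1\,\|U^{k-j}h_j\|_\infty\leq2^{i-j}\,b\,\pi(h_i),
$$
and $1+2\sum_{d\geq1}2^{-d}=3$.

Since $D\one=0$, it is enough to take $g_0$ with $\pi(g_0)=0$ and $\|g_0\|_2\leq1$, set
$$
g_j\equiv(U-V)^jg_0=2^jD^jg_0,\qquad m_j\equiv\|g_j\|_1,
$$
and prove $\|g_k\|_2\leq15k^\gamma$. We have $1\geq m_0\geq m_1\geq\cdots$ and $\pi(g_j^+)=\pi(g_j^-)=m_j/2$, and we may assume $m_k>0$. Note that
\begin{equation}\label{Eqn:Step}
g_j=Ug_{j-1}^++Vg_{j-1}^--Ug_{j-1}^--Vg_{j-1}^+.
\end{equation}
Let $\kappa\equiv\frac32$, and define
$$
B_j\equiv\{g_j>0\},\qquad K_jh\equiv\one_{B_j}\,Uh,\qquad\xi_j\equiv(K_j\one-\kappa)^+\leq\tfrac12.
$$
The main estimate is
\begin{equation}\label{Eqn:Key}
m_{j-2}\,\pi(\xi_j)\leq m_{j-2}-m_j\qquad\text{for } 2\leq j\leq k.
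\end{equation}
It says that $K_j$ can enlarge a bounded function by a factor of more than $\frac32$ only to the extent that the sequence $m_j$ drops.

To prove (\ref{Eqn:Key}), let $w\equiv\min\{1,\,g_{j-1}^+/m_{j-2}\}$. By (\ref{Eqn:UV}) and (\ref{Eqn:Step}) we have $g_{j-1}\leq Ug_{j-2}^++m_{j-2}$, so
$$
m_{j-2}\,\pi(w)=\pi(g_{j-1}^+)-\pi\big((g_{j-1}-m_{j-2})^+\big)\geq\frac{m_{j-1}}2-\frac{m_{j-2}}4.
$$
It follows that
$$
U\one=V(\one-w)+Vw\leq2-2\pi(w)+\frac{Vg_{j-1}^+}{m_{j-2}}
\leq\kappa+\frac{m_{j-2}-m_{j-1}+Vg_{j-1}^+}{m_{j-2}},
$$
and hence
$$
m_{j-2}\,\pi(\xi_j)\leq m_{j-2}-m_{j-1}+\int_{B_j}Vg_{j-1}^+\,d\pi.
$$
On the other hand, integrating (\ref{Eqn:Step}) over $B_j$ gives
$$
\frac{m_j}2\leq\frac{m_{j-1}}2-\int_{B_j}Vg_{j-1}^+\,d\pi.
$$
The last two inequalities imply (\ref{Eqn:Key}).

Next we decompose $g_k^+$. Put $\psi_{i,0}\equiv Vg_{i-1}^-$, so that $0\leq\psi_{i,0}\leq m_{i-1}$ and $\pi(\psi_{i,0})\leq m_{i-1}/4$. By (\ref{Eqn:Step}), $g_i^+\leq K_ig_{i-1}^++\psi_{i,0}$. Iterating,
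\begin{equation}\label{Eqn:Iterate}
g_k^+\leq U^kg_0^++\sum_{i=1}^kK_k\cdots K_{i+1}\psi_{i,0},
\end{equation}
where an empty product is the identity. For $l\geq1$ and $1\leq i\leq k-l$, define recursively
$$
\psi_{i,l}\equiv\min\{K_{i+l}\psi_{i,l-1},\ \kappa^lm_{i-1}\},\qquad
e_{i,l}\equiv K_{i+l}\psi_{i,l-1}-\psi_{i,l}.
$$
These functions are nonnegative. From $\psi_{i,l-1}\leq\kappa^{l-1}m_{i-1}$ and (\ref{Eqn:UV}),
\begin{equation}\label{Eqn:Pieces}
e_{i,l}\leq\kappa^{l-1}m_{i-1}\,\xi_{i+l}\leq\tfrac12\kappa^{l-1},\qquad
\pi(\psi_{i,l})+\pi(e_{i,l})\leq2^{-l-2}m_{i-1}.
\end{equation}
Let $L\equiv\lceil\log_3k\rceil<k$. Expand the $i$th summand in (\ref{Eqn:Iterate}) by using $K_{i+l}\psi_{i,l-1}=\psi_{i,l}+e_{i,l}$ for $1\le l\leq\min\{L,k-i\}$, and bound each remaining $K_j$ by $U$. This gives
\begin{equation}\label{Eqn:Decomp}
g_k^+\leq U^kg_0^+
+\sum_{l=0}^{L-1}\psi_{k-l,l}
+\sum_{i=1}^{k-L}U^{k-i-L}\psi_{i,L}
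+\sum_{l=1}^{L}\sum_{i=1}^{k-l}U^{k-i-l}e_{i,l}.
\end{equation}

We bound the $L_2(\pi)$ norms of these four terms. The first is at most $1$. The second is at most $\sum_{l<L}\kappa^l=2(\kappa^L-1)$. By (\ref{Eqn:Orth}), (\ref{Eqn:Pieces}) and $k\leq3^L$, the third is at most
$$
\big(3\kappa^L\cdot k\,2^{-L-2}\big)^{1/2}\leq\kappa^L.
$$
For the fourth, write $j=i+l$, so that $m_{j-2}\leq m_{i-1}$. By (\ref{Eqn:Pieces}) and then (\ref{Eqn:Key}),
\begin{align*}
\pi(e_{i,l})&\leq\big[m_{j-2}+(m_{i-1}-m_{j-2})\big]\min\{\kappa^{l-1}\pi(\xi_j),\,2^{-l-2}\}\\
&\leq\kappa^{l-1}(m_{j-2}-m_j)+2^{-l-2}(m_{i-1}-m_{j-2}).
\end{align*}
For fixed $l$ both differences telescope, and so
$$
\sum_{i=1}^{k-l}\pi(e_{i,l})\leq2\kappa^{l-1}+(l-1)2^{-l-2}\leq\tfrac{33}{16}\kappa^{l-1}.
$$
By (\ref{Eqn:Orth}) with $b=\frac12\kappa^{l-1}$, the inner sum in the fourth term has norm at most $(99/32)^{1/2}\kappa^{l-1}\leq2\kappa^{l-1}$. The fourth term therefore has norm at most $4(\kappa^L-1)$.

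Altogether $\|g_k^+\|_2\leq7\kappa^L\leq\frac{21}2k^\gamma$, because $\gamma=\log_3\kappa$. Replacing $g_0$ by $-g_0$ gives the same bound for $g_k^-$. Hence $\|g_k\|_2\leq\frac{21}{\sqrt2}k^\gamma\leq15k^\gamma$, which is the upper bound in (\ref{Eqn:Critical}).

\medskip
It remains to prove the lower bound in (\ref{Eqn:Critical}). Fix $k$, let $M\equiv\lfloor\log_3k\rfloor\leq k/3$, and define
$$
p_i\equiv
\begin{cases}
p_0\,3^{-i} & \text{if } 0\leq i\leq M,\\
p_0\,3^{-M}4^{M-i} & \text{if } i\geq M,
\end{cases}
$$
with $p_0$ chosen so that $\sum_{i\geq0}p_i=\frac14$. Then $\frac16\leq p_0\leq\frac14$, and
$$
s\equiv\sum_{i>M}p_i=p_0\,3^{-M-1}\leq\frac1{4k}.
$$
Set $q_0\equiv p_0+s$, $q_i\equiv p_i$ for $1\leq i\leq M$, and $q_i\equiv0$ for $i>M$, so that $\sum_iq_i=\frac14$. The state space consists of a point $o$ and the pairs $(\sigma,i)$ with $\sigma\in\{+,-\}$ and $i\geq0$. Define a kernel $P$ by
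\begin{align*}
P(o,\cdot)&\equiv\tfrac12\delta_o+\tfrac14\delta_{(+,0)}+\tfrac14\delta_{(-,0)},\\
P((\sigma,i),\cdot)&\equiv\tfrac12\delta_o+\tfrac14\delta_{(\sigma,i+1)}+\sum_{j\geq 0}q_j\,\delta_{(\sigma,j)}.
\end{align*}
The distribution $\pi(o)=\frac12$, $\pi(\sigma,i)=p_i$ is stationary. The balance equation is clear at $o$. At $(\sigma,i)$ with $i\geq1$ it reads $p_i=(p_{i-1}+q_i)/4$, which holds by construction. At $(\sigma,0)$ it then follows from symmetry and conservation of mass.

The measure $P(o,\cdot)$ exceeds $\pi$ only at $(\pm,0)$, so its distance from $\pi$ is $2(\frac14-p_0)\leq\frac16$. The measure $P((\sigma,i),\cdot)$ can fall below $\pi$ only at states of the opposite sign and at states $(\sigma,j)$ with $j>M$. Consequently
\begin{equation}\label{Eqn:PTV}
\sup_x\|P(x,\cdot)-\pi\|_{TV}\leq\frac14+s\leq\frac{k+1}{4k}.
\end{equation}

Let $\mu(\pm,i)\equiv\pm4p_i$ and $\mu(o)\equiv0$. This measure has total mass zero and $\|\mu\|_2^2=8$. By symmetry $\mu P^t(o)=0$ and $\mu P^t(\pm,i)=\pm u_t(i)$, where $u_0(i)=4p_i$ and
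$$
u_{t+1}(i)=\tfrac14u_t(i-1)+q_i\sum_{j\geq 0}u_t(j),\qquad u_t(-1)\equiv0.
$$
Thus $u_t\geq0$ and $\sum_ju_t(j)=2^{-t}$, so $u_t(0)\geq p_02^{1-t}$ for $t\geq1$. For $i<k$ we obtain $u_k(i)\geq4^{-i}u_{k-i}(0)\geq p_02^{1-k-i}$, and therefore
\begin{equation}\label{Eqn:PNorm}
\frac{\|\mu P^k\|_2^2}{\|\mu\|_2^2}\geq\frac28\sum_{i=M}^{k-1}\frac{u_k(i)^2}{p_i}
\geq p_0\,(k-M)\Big(\frac34\Big)^M4^{-k}\geq\frac19\,k^{2\gamma}\,4^{-k}.
\end{equation}
The last step uses $p_0\geq\frac16$, $k-M\geq2k/3$ and $(3/4)^M\geq k^{2\gamma-1}$.

For each sign $\sigma$, merge the states $(\sigma,i)$ with $i\geq k$. This produces a finite Markov chain, whose kernel we again call $P$. Merging states does not increase total variation distance, so (\ref{Eqn:PTV}) still holds. So does (\ref{Eqn:PNorm}), since $\|\mu\|_2$ is unchanged and only states with $i<k$ were used. Finally let
$$
T\equiv\frac k{k+1}P+\frac1{k+1}\Pi.
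$$
By (\ref{Eqn:PTV}) this chain has $\Delta_1\leq\frac14$, so it is uniformly ergodic with $\tau_{1/4}=1$. By (\ref{Eqn:PNorm}),
\[
\|T^k-\Pi\|_2=\Big(\frac k{k+1}\Big)^k\|P^k-\Pi\|_2\geq\frac{k^\gamma\,2^{-k}}{3e}\geq\frac{k^\gamma\,2^{-k}}9.\qedhere
\]
\end{proof}

\end{document}
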